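# How Much Can Popularity Remember? The Limits of Memoryless Learning in Social Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

In the learning dynamics of Celis, Krafft and Vishnoi, individuals store nothing. Whatever the group knows about the past is held in the current popularity of the options. We ask how good a memory this is, and whether any rule uses it better than imitation does. We allow every time-invariant rule in which $N$ individuals independently pick one of $k$ visible states, given the previous counts of the states and the latest quality signals.

Suppose that every state keeps at least a constant probability. We show that the smallest achievable long-run fraction of time in which the best option is not the most popular is $\exp(-\Theta(\sqrt N))$ for $k=2$, $\exp(-\Theta(N/\ln^2N))$ for $k=3$, and $\exp(-\Theta(N))$ for every $k\ge4$. For two states we also determine the order of the exponent for every lower bound on the probabilities. It follows that imitation attains the optimal order among all two-state rules, except those that use doubly exponentially small probabilities.

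The proof reduces the question to one in geometry: how long a sequence with $|z_i-z_j|^2\ge|i-j|$ fits in a cube of dimension $k-1$? We answer this up to constants in every dimension.

## 1 Introduction

A group can retain information that none of its members retains. Celis, Krafft and Vishnoi [4] gave a simple example. There are $N$ individuals and $m$ options, and in each time step every option emits a noisy public signal of its quality. Each individual then does two things:

1. **Sampling:** she considers an option drawn according to its current popularity or, with a small probability, uniformly.
2. **Adopting:** she accepts it with a probability that depends on its latest signal, and otherwise sits out.

They proved that a large group following this rule has low regret, because popularity plays the part of the weights in the multiplicative weights method.

Popularity is an unusual kind of memory. It is rewritten in every step by $N$ independent coin flips, so it is never stored exactly. The signals are shared, so a run of bad luck misleads everyone at once. The group therefore abandons the best option from time to time, as is already noted in [4]. Some of these lapses may be the fault of imitation, while others may be forced by the memory itself. This raises the following question: *how reliable can a group be, under any rule at all, if popularity is its only memory?*

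### Our Contribution.

We measure reliability by the long-run fraction of time in which the best option is not the most popular, and we answer two questions.

- *Can a more elaborate rule beat imitation?* Suppose everyone must choose one of two options. Then the optimal exponent has order $\sqrt N$, and imitation attains it. A larger order is possible exactly when the rule may use probabilities as small as $\exp(-N^{\omega(\sqrt N)})$.
- *What is an additional visible state, such as sitting out, worth?* A third state raises the exponent to order $N/\ln^2N$, and a fourth raises it to order $N$. With a constant rate of exploration, further states change only the constant.

The best general limit that we know of comes from the finite-memory theorem of Hellman and Cover [6]. It counts the possible popularity vectors and bounds the exponent by $O(N^{k-1})$. We replace this by the correct order for every $k$.

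Two ideas drive the proof. First, every reliable rule contains a long sequence of points satisfying $|z_i-z_j|^2\ge|i-j|$, and every such sequence yields a reliable rule. Second, in the plane such a sequence must waste area at every scale, and the isoperimetric inequality determines how much.

## 2 Model, Our Results and Overview

### 2.1 The Model

Fix qualities $1>\eta_1>\eta_2\ge\dots\ge\eta_m>0$, where $m\ge2$, and let $\Delta:=\eta_1-\eta_2$. An *environment* assigns these qualities to the $m$ options in some order. At time $t$, option $j$ emits a Bernoulli signal $R_j^t$ whose mean is its quality. All signals are independent.

Each individual occupies one of $k\ge m$ visible states. States $1,\dots,m$ are the options, and any others are ways of not adopting. The *census* $Y^t$ lists the number of individuals in each state at time $t$. Let $\mathcal Y$ be the set of possible censuses.

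**Rules.** A *rule* is a function $g$ from $\mathcal Y\times\{0,1\}^m$ to probability vectors on the $k$ states. At time $t+1$, the individuals draw their states independently from $g(Y^t,R^{t+1})$. The rule may depend on $N$ and on the list of qualities, but not on the environment.

An individual may therefore inspect the whole group and all current signals. As in [4], she has no clock and does not use her own previous state. The rule has *floor* $\mu>0$ if all its probabilities are at least $\mu$.

**Reliability.** Under a rule with a positive floor, the census is a Markov chain with a unique stationary distribution. Let $\mathrm{Fail}(g)$ be the stationary probability that the best option is not strictly more popular than every other option, maximized over environments. The optimal exponent is
$$E_k(N,\mu):=\sup\{\ln(1/\mathrm{Fail}(g)) : g\text{ has floor }\mu\}.$$

Let $Q_j$ be the share of adopters who hold option $j$, taken to be $1/m$ if there are no adopters. During a failure the best option has share at most $1/2$. Hence the long-run average regret, as defined in [4], is at least $\frac\Delta2\mathrm{Fail}(g)$ in some environment.

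**Examples of the model.** Take the dynamics of [4] with exploration rate $\varepsilon$, and with adoption probabilities $\beta\in(1/2,1)$ after a good signal and $1-\beta$ after a bad one. This is a rule with $k=m+1$ and floor $\varepsilon(1-\beta)/m$.

Suppose instead that an individual who declines an option repeats both steps until she adopts one. This gives a rule with $k=m$ and the same infinite population limit:
$$g_j\ \propto\ \Big((1-\varepsilon)Q_j+\frac\varepsilon m\Big)e^{\delta R_j},\qquad \delta:=\ln\frac{\beta}{1-\beta}.\tag{1}$$
We call (1) *imitation*.

### 2.2 Our Results and Overview

Our main result is stated formally as Theorem 4.5.

***The number of visible states determines reliability.*** *For a fixed floor $\mu<1/k$, the exponent $E_k(N,\mu)$ has order $\sqrt N$ if $k=2$, order $N/\ln^2N$ if $k=3$, and order $N$ if $k\ge4$.*

To see where these orders come from, suppose that the group keeps a counter of evidence with $n$ values, and encodes each value as a probability vector. A noiseless counter would fail with probability $e^{-\Theta(n)}$. Sampling noise turns a vector $p$ into a vector $p'$ with probability roughly $e^{-\Theta(N|p-p'|^2)}$. Noise should be no more likely to move the counter by $d$ steps than $d$ misleading signals are. This requires $N|p_i-p_j|^2\gtrsim|i-j|$.

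We call a sequence with $|z_i-z_j|^2\ge|i-j|$ a *ladder*. A counter thus needs a ladder in a $(k-1)$-dimensional cube of side about $\sqrt N$. Theorem 4.4 gives the longest possible length.

***The plane is the critical dimension for ladders.*** *The longest ladder in a cube of side $L$ has length of order $L$ on the line, $L^2/\ln^2L$ in the plane, and $L^2$ in every higher dimension.*

The main difficulty is that a general rule need not resemble a counter. We compare its stationary distributions in two environments. At each value of their likelihood ratio, the information gained from the new signal must equal the information lost in resampling. This balance forces the existence of a census at which resampling loses only a limited amount. The censuses obtained at different values of the likelihood ratio then yield a ladder.

Regret can be very small only if exploration is very rare, so we also let the floor shrink with $N$. See Theorems 4.8 and 4.9.

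***With two states, imitation has the optimal order.*** *Uniformly over $0<\mu\le1/4$,*
$$E_2(N,\mu)=\Theta\Big(\min\Big\{N,\ \sqrt N+\frac{\ln\ln(1/\mu)}{\ln N}\Big\}\Big).$$
*Imitation with $\delta=N^{-1/2}$ and $\varepsilon\le e^{-\sqrt N}$ has failure probability and long-run regret $e^{-\Omega(\sqrt N)}$.*

The second term appears because a rule with a tiny floor can store information in very unlikely censuses. We show that each additional step of such a memory raises the necessary probabilities to a large power.

## 3 Related Work

The dynamics, and the view of popularity as an implicit store of weights, are due to Celis, Krafft and Vishnoi [4]. They prove average regret at most $6\delta$ for large groups over polynomially long horizons. Su, Zubeldia and Lynch [12] and Lazarsfeld and Alistarh [8] study related dynamics and prove convergence to the best option with high probability. The latter also obtain cumulative regret bounds independent of the horizon. These works analyze particular protocols. We optimize over all rules in our class, and measure performance after the initial condition has been forgotten.

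Our closest technical predecessor is the theorem of Hellman and Cover [6]. For signals with bounded likelihood ratios, it shows that the best time-invariant machine with $S$ states tests two hypotheses with error $e^{-\Theta(S)}$. See [3] for a survey and [9] for a recent adversarial extension. We borrow three ideas from [6]: cutting the state space by stationary likelihood ratio, using a saturating counter, and exploiting very small transition probabilities. A counter that changes options when it runs out goes back to Tsetlin [13]. In these works the machine can choose its next state exactly, whereas our group can choose only the parameter of a multinomial distribution. Zhang et al. [16] study a different noisy setting, in which a sequence of agents broadcasts decisions over unreliable channels.

Rule (1) is a Wright–Fisher process with fluctuating selection. Such processes have long been studied through diffusion approximations [7, 5], and those calculations suggest the $\sqrt N$ exponent for imitation itself. We include a short proof for the discrete process. The new statement is that other rules cannot improve on it.

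Ladders are one-sided versions of snowflake embeddings of a path [1]; see [11, Remark 10] for a discussion of the two-sided problem in the plane. Our ladders are standard Cantor constructions, in the spirit of Whitney's example [14]. The planar obstruction is a quantitative relative of Sard's theorem for $C^{1,1}$ functions [2]; see also [15]. We do not know of an earlier source for the sharp factor $\ln^2L$. The change of variables at the end of Section 4.3.1 is Minty's [10].

## 4 Technical Details and Proofs

Throughout, $N$ is sufficiently large, and constants may depend on $k$, $m$ and the qualities. They may depend on $\mu$ only in Theorem 4.5 and its construction. We write $B:=\ln(1/\mu)$, and $|\cdot|$ denotes the Euclidean norm of a vector.

### 4.1 Basic Facts

**Fact 4.1 (Hoeffding).** *If $Z$ takes values in an interval of length $l$, then $\mathbb E e^{t(Z-\mathbb EZ)}\le e^{t^2l^2/8}$. The average of $N$ independent copies of $Z$ exceeds $\mathbb EZ$ by at least $t\ge0$ with probability at most $e^{-2Nt^2/l^2}$.*

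**Fact 4.2 (Sobolev form of the isoperimetric inequality).** *If $f:\mathbb R^2\to\mathbb R$ is Lipschitz with compact support, then $(\int f^2)^{1/2}\le\int|\nabla f|$.*

**Fact 4.3.** *Let $a\ne b$ be states of a finite irreducible Markov chain with stationary distribution $\pi$. Let $H_{ab}$ be the probability that the chain started at $a$ visits $b$ before returning to $a$. Then $\pi(a)H_{ab}=\pi(b)H_{ba}$.*

Both sides of the last identity equal the long-run rate of round trips between $a$ and $b$.

### 4.2 Ladders

A sequence $z_1,\dots,z_n\in\mathbb R^d$ is a *ladder* if $|z_i-z_j|^2\ge|i-j|$ for all $i,j$. Let $F_d(L)$ be the greatest length of a ladder in $[0,L]^d$.

**Theorem 4.4 (Length of Ladders).** *As $L\to\infty$, we have $F_1(L)=\Theta(L)$, $F_2(L)=\Theta(L^2/\ln^2L)$, and $F_d(L)=\Theta(L^2)$ for each fixed $d\ge3$.*

The proof is in Section 5.

### 4.3 Main Result: The Optimal Failure Exponent

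**Theorem 4.5 (Reliability of Memoryless Groups).** *Fix $k\ge m\ge2$, the qualities, and $0<\mu<1/k$. Then*
$$E_k(N,\mu)=\begin{cases}\Theta(\sqrt N)&\text{if }k=2,\\ \Theta(N/\ln^2N)&\text{if }k=3,\\ \Theta(N)&\text{if }k\ge4.\end{cases}$$

We show that $E_k=O(F_{k-1}(\sqrt{NB}))$, and that $E_k=\Omega(F_{k-1}(L))$ for some $L=\Omega(\sqrt N)$. Theorem 4.4 then gives the result.

#### 4.3.1 From a Rule to a Ladder

Fix a rule $g$ with floor $\mu$. In environment $+$, option $j$ has quality $\eta_j$. In environment $-$, the qualities of options 1 and 2 are exchanged. Let $q_\pm$ be the laws of the signal vector, and let $\pi_\pm$ be the stationary laws of the census. Put
$$\kappa:=\ln\frac{\eta_1(1-\eta_2)}{\eta_2(1-\eta_1)},\qquad\gamma:=e^{-\kappa},$$
so that $\gamma\le q_+/q_-\le1/\gamma$.

Let $\mathcal X:=\mathcal Y\times\{0,1\}^m$ be the set of inputs to the rule, and let $\nu_\pm(y,r):=\pi_\pm(y)q_\pm(r)$. Let $W(y|x)>0$ be the probability that input $x$ produces census $y$. Stationarity says that
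$$\pi_\pm(y)=\sum_x\nu_\pm(x)W(y|x).$$
Define the log-likelihood ratios and the posterior distribution of the input by
$$\ell(y):=\ln\frac{\pi_+(y)}{\pi_-(y)},\qquad\lambda(x):=\ln\frac{\nu_+(x)}{\nu_-(x)},\qquad P(x|y):=\frac{\nu_+(x)W(y|x)}{\pi_+(y)}.$$
Note that $|\lambda(y,r)-\ell(y)|\le\kappa$ and that $\min\ell\le0$.

Consider the event that option 1 is strictly more popular than option 2. It has probability at least $1-\mathrm{Fail}(g)$ under $\pi_+$ and at most $\mathrm{Fail}(g)$ under $\pi_-$. Therefore
$$1/\mathrm{Fail}(g)\le1+e^{\max\ell}.\tag{2}$$

**Gain and loss.** For a threshold $\tau$ with $\min\ell<\tau<\max\ell$, let
$$M(y):=\min\{\pi_+(y),e^\tau\pi_-(y)\},\qquad\tilde M(x):=\min\{\nu_+(x),e^\tau\nu_-(x)\}.$$
These measure how much the two environments overlap before and after the signal is seen. Define
$$\mathrm{gain}_\tau(y):=M(y)-\sum_r\tilde M(y,r),\qquad\mathrm{loss}_\tau(y):=M(y)-\sum_x\tilde M(x)W(y|x).$$
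Both are nonnegative, and both sum over $y$ to the same number $G(\tau):=\sum_yM(y)-\sum_x\tilde M(x)$.

Let $\sigma^+$ and $\sigma^-$ be the positive and negative parts of $\sigma:=\nu_+-e^\tau\nu_-$. By stationarity,
$$\mathrm{loss}_\tau(y)=\min\Big\{\sum_x\sigma^+(x)W(y|x),\ \sum_x\sigma^-(x)W(y|x)\Big\}.\tag{3}$$
The first sum attains the minimum if $\ell(y)\le\tau$, and the second does if $\ell(y)\ge\tau$. By the choice of $\tau$, the function $\sigma$ takes both signs, so $G(\tau)>0$.

Set $h:=4\kappa+\ln4$ and $c_0:=\gamma^3/2$.

**Lemma 4.6.** *For each such $\tau$ there is a census $y$ satisfying:*

1. $P(\lambda\le\tau'\mid y)\le e^{\tau'-\tau+\kappa}$ *for every $\tau'$;*
2. $P(|\lambda-\tau|<h\mid y)\ge c_0$;
3. $\pi_+(y)\ge\gamma G(\tau)/(2|\mathcal Y|)$.

*Proof.* By averaging, some $y$ satisfies
$$(1+\gamma)\,\mathrm{gain}_\tau(y)-\mathrm{loss}_\tau(y)\ge\gamma G(\tau)/|\mathcal Y|>0.\tag{4}$$
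Since $\mathrm{gain}_\tau(y)\le\pi_+(y)$, part 3 follows.

If $|\ell(y)-\tau|\ge\kappa$, then all the values $\lambda(y,r)$ lie weakly on one side of $\tau$, and the gain is zero. Hence $|\ell(y)-\tau|<\kappa$. Inputs with $\lambda\le\tau'$ have $\nu_+\le e^{\tau'}\nu_-$. Their posterior mass is thus at most $e^{\tau'-\ell(y)}$, which gives part 1.

Next, $\tilde M(y,r)\ge\gamma M(y)q_+(r)$, so $\mathrm{gain}_\tau(y)\le(1-\gamma)M(y)$. By (4), $\mathrm{loss}_\tau(y)\le(1-\gamma^2)M(y)$. In other words,
$$\sum_x\tilde M(x)W(y|x)\ge\gamma^2M(y)\ge\gamma^3\pi_+(y).$$
Inputs with $\lambda\ge\tau+h$ have $\tilde M\le e^{-h}\nu_+$, so they contribute at most $e^{-h}\pi_+(y)$ to this sum. By part 1, inputs with $\lambda\le\tau-h$ contribute at most $e^{\kappa-h}\pi_+(y)$. Together these contributions are at most $\frac12\gamma^3\pi_+(y)$. Since $\tilde M\le\nu_+$, part 2 follows. ∎

**Levels.** Let $D:=h+\kappa+2\ln(1/c_0)+4$. Let $n$ be the number of positive integers $i$ with $\tau_i:=iD<\max\ell$. We call these integers *levels*. By (2),
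$$\ln(1/\mathrm{Fail}(g))\le(n+1)D+\ln2.\tag{5}$$
Let $y_i$ be the census given by Lemma 4.6 for $\tau_i$, and let $S_i:=\{x:|\lambda(x)-\tau_i|<h\}$. Let $\mathbb E_i$ denote expectation under $P(\cdot|y_i)$ conditioned on $S_i$.

Identify a census with its first $k-1$ coordinates, and put
$$\theta(x):=\big(\ln(g_a(x)/g_k(x))\big)_{a<k}\in[-B,B]^{k-1}.$$

**Lemma 4.7.** *For all levels $i\ne j$,*
$$\mathbb E_i\big[e^{\langle\theta,y_j-y_i\rangle}\big]\cdot\mathbb E_j\big[e^{\langle\theta,y_i-y_j\rangle}\big]\le e^{-4|i-j|}.$$

*Proof.* We have $W(y|x)=C(y)\,g_k(x)^Ne^{\langle\theta(x),y\rangle}$, where $C(y)$ is a multinomial coefficient. Hence
$$\frac{P(S_i|y_j)}{P(S_i|y_i)}=\frac{C(y_j)\pi_+(y_i)}{C(y_i)\pi_+(y_j)}\;\mathbb E_i\big[e^{\langle\theta,y_j-y_i\rangle}\big].$$
Multiply this by the same identity with $i$ and $j$ exchanged. The prefactors cancel, so the product in the lemma equals
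$$\frac{P(S_i|y_j)\,P(S_j|y_i)}{P(S_i|y_i)\,P(S_j|y_j)}.$$
Say $i<j$. By Lemma 4.6, the denominator is at least $c_0^2$, and $P(S_i|y_j)\le e^{h+\kappa-D(j-i)}$. The ratio is therefore at most $e^{D-4-D(j-i)}\le e^{-4(j-i)}$. ∎

Let $\bar\theta_i:=\mathbb E_i\theta$. Lemma 4.7 and Jensen's inequality give $\langle\bar\theta_i-\bar\theta_j,y_i-y_j\rangle\ge4|i-j|$. Define
$$z_i:=\tfrac14\Big(\sqrt{N/B}\;\bar\theta_i+\sqrt{B/N}\;y_i\Big).$$
Since $|a+b|^2\ge4\langle a,b\rangle$, these points form a ladder. They lie in a cube of side at most $\sqrt{NB}$. Thus $n\le F_{k-1}(\sqrt{NB})$, and (5) gives the upper bound in Theorem 4.5.

#### 4.3.2 From a Ladder to a Rule

**Stage 1: a noiseless counter.** Choose positive integers $u,v$ with $\eta_2<v/(u+v)<\eta_1$. Let $\xi_j:=u$ if $R_j=1$, and $\xi_j:=-v$ otherwise. Then $\xi_j$ has positive mean for the best option and negative mean for all other options.

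A *label* is a pair $(j,c)$, where $j$ is an option and $c\in\{0,\dots,n\}$. We choose $n$ below. If $c+\xi_j\ge0$, the label is updated to $(j,\min\{c+\xi_j,n\})$. Otherwise it is updated to $(j+1,0)$, with the options ordered cyclically.

Fix an environment with best option $j^*$. For $j\ne j^*$, let $d_j\in\{1,\dots,m-1\}$ be the number of cyclic steps from $j$ to $j^*$. Define the potential
$$\phi(j^*,c):=-c,\qquad\phi(j,c):=\frac{c+vd_j}{vm}\quad(j\ne j^*).$$
An update changes it as follows.

- If $j\ne j^*$, the increment is at most $\xi_j/(vm)$. This includes a change of option, which lowers $\phi$ by at least $1/m$.
- If $j=j^*$ and $c\le n-u$, the increment is at most $-\xi_j$. This includes a change of option, after which $\phi<1\le v-c$.
- If $j=j^*$ and $c>n-u$, the new potential is at most $u+v-n$.

In the first two cases, the bound on the increment is a bounded random variable with negative mean. Hence there are constants $s\in(0,1]$ and $\omega\in(0,1)$ such that $V:=e^{s\phi}$ satisfies
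$$\mathbb E[V(\text{updated label})]\le\omega^2\,V(\text{label})+e^{s(u+v-n)}.\tag{6}$$

**Stage 2: storing the counter in the census.** Here we treat censuses as vectors in $\mathbb R^k$. Since $\mu<1/k$, there are a constant $\zeta>0$ and $(k-1)$-dimensional cubes $K_1,\dots,K_m$ of side $\zeta$ in the probability simplex with the following property. Every $p\in K_j$ has all entries at least $\mu$, and its $j$-th entry exceeds each other entry by at least $\zeta$. In particular, different cubes are at distance at least $\zeta$.

Let $A\ge3k$ be a large constant, and set $L:=\zeta\sqrt{N/(4A)}$ and $n:=F_{k-1}(L)-1$. Then $n\le kL^2\le\zeta^2N/12$. Rescaling a longest ladder gives *codewords* $p_{j,c}\in K_j$ with
$$N|p_{j,c}-p_{j,c'}|^2\ge4A|c-c'|.$$
The rule is as follows. Find the codeword nearest to $Y^t/N$, breaking ties in a fixed way. Update its label using $R^{t+1}$. Then draw a state from the codeword of the new label.

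Suppose that a census $Y$ is generated by the codeword $p$. It can be decoded as $p'$ only if $\langle Y/N-p,p'-p\rangle\ge|p'-p|^2/2$. Each individual's contribution to this average lies in an interval of length at most $\sqrt2|p'-p|$. By Fact 4.1, the event has probability at most $e^{-N|p'-p|^2/4}$.

Between the labels $(j,c)$ and $(j,c')$, the potential differs by at most $|c-c'|$. Between any two labels it differs by at most $2n+1$. So sampling a census and decoding it multiplies the expectation of $V$ by at most
$$1+2\sum_{d\ge1}e^{-(A-1)d}+m(n+1)e^{2n+1-\zeta^2N/4}.$$
This is at most $1/\omega$ when $A$, and then $N$, are large enough.

Let $V_t$ be the value of $V$ at the label that generates $Y^t$. Together with (6), we obtain
$$\mathbb EV_{t+1}\le\omega\,\mathbb EV_t+O(e^{-sn}).$$
From any initial census, $\mathbb EV_t=O(e^{-sn})$ after $O(n)$ steps and at all later times. Labels with $j\ne j^*$ have $V\ge1$, so their total probability is $O(e^{-sn})$. A label with $j=j^*$ produces a failure with probability at most $me^{-\zeta^2N/2}$, by Fact 4.1. Thus $\mathrm{Fail}(g)=e^{-\Omega(n)}$, which completes the proof of Theorem 4.5. ∎

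### 4.4 Two States and the Optimality of Imitation

In this section $k=m=2$, and no constant depends on $\mu$.

**Theorem 4.8 (Two States with an Arbitrary Floor).** *Uniformly over $0<\mu\le1/4$,*
$$E_2(N,\mu)=\Theta\Big(\min\Big\{N,\ \sqrt N+\frac{\ln\ln(1/\mu)}{\ln N}\Big\}\Big).$$

**Theorem 4.9 (Reliability of Imitation).** *Under rule (1) with $\delta=N^{-1/2}$ and $0<\varepsilon\le e^{-\sqrt N}$, the stationary expected share of the worse option is at most $9e^{-\Delta\sqrt N/32}$.*

Imitation with these parameters has floor $\varepsilon/4$ and does not need to know the qualities. By Theorem 4.9, its failure probability and long-run regret are $e^{-\Omega(\sqrt N)}$. By Theorem 4.8, both quantities are at least $e^{-O(\sqrt N)}$, in some environment, for every two-state rule with floor $\exp(-N^{\sqrt N})$.

#### 4.4.1 The Upper Bound in Theorem 4.8

We keep the notation of Section 4.3.1. Now $y\in\{0,\dots,N\}$ and $\theta$ are scalars, and $|\mathcal X|=4(N+1)$. By (5), it suffices to bound the number $n$ of levels.

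We first choose a single input for each level. Remove from $S_i$ all inputs with $P(x|y_i)<c_0/(2|\mathcal X|)$. At least half of the posterior mass of $S_i$ remains. Choose a remaining input $x_i$ such that $\theta_i:=\theta(x_i)$ is a median of $\theta$ under the remaining mass. Then $\mathbb E_ie^{t\theta}\ge\frac14e^{t\theta_i}$ for every real $t$. Lemma 4.7 gives
$$(\theta_i-\theta_j)(y_i-y_j)\ge4-\ln16\ge1\qquad(i\ne j).\tag{7}$$
In particular, the $y_i$ are distinct, so $n\le N+1$.

Define the *cost* $c_i(y):=-\ln W(y|x_i)$. The next lemma says, roughly, that jumping ahead to a later level must cost as much as two ordinary steps.

**Lemma 4.10.** *Let $y^\circ$ be a census, and suppose that $\ell(y^\circ)\le\tau_i<\tau_j$ or $\tau_j<\tau_i\le\ell(y^\circ)$. Then*
$$c_i(y_i)+c_j(y_j)\le c_i(y_j)+c_j(y^\circ)+4\ln N.$$

*Proof.* The difference $\lambda(x_j)-\tau_i$ has the sign of $\tau_j-\tau_i$, and its absolute value is at least $D-h\ge4$. So, at threshold $\tau_i$, we have $\sigma^+(x_j)\ge\nu_+(x_j)/2$ in the first case and $\sigma^-(x_j)\ge\nu_+(x_j)/2$ in the second. In either case, (3) gives
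$$\nu_+(x_j)W(y^\circ|x_j)\le2\,\mathrm{loss}_{\tau_i}(y^\circ)\le2G(\tau_i).$$
By part 3 of Lemma 4.6 and the choice of $x_i$,
$$G(\tau_i)\le O(N)\,\pi_+(y_i)\le O(N^2)\,\nu_+(x_i)W(y_i|x_i).$$
By the choice of $x_j$,
$$\nu_+(x_i)W(y_j|x_i)\le\pi_+(y_j)\le O(N)\,\nu_+(x_j)W(y_j|x_j).$$
Combining these three bounds gives $W(y^\circ|x_j)W(y_j|x_i)\le N^4\,W(y_i|x_i)W(y_j|x_j)$. ∎

Replacing $(\theta,y)$ by $(-\theta,N-y)$ preserves (7) and Lemma 4.10. It therefore suffices to count the levels with $u_i:=-\theta_i\ge0$. For these,
$$c_i(y)=yu_i-\ln\binom Ny+N\ln(1+e^{-u_i}),\tag{8}$$
which is $N$-Lipschitz in $u_i$. Let $U:=N^{1/20}$. We divide the levels into three classes.

**Class 1: $u_i\le U$ and $c_i(y_i)\le3N^{4/5}$.** A binomial variable $Y$ with success probability $p$ satisfies $\mathbb P[Y=y]\le e^{-y}\,\mathbb Ee^Y\le e^{-y+2Np}$. Here $p\le e^{-u_i}$, so $y_i\le2Ne^{-u_i}+3N^{4/5}$.

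Suppose that $s+1$ levels of this class have $u_i\in[a,a+1)$. Sort them by $\theta_i$. By (7), this also sorts them by $y_i$. Applying (7) to consecutive pairs and then the Cauchy–Schwarz inequality gives
$$s\le\big(2Ne^{-a}+3N^{4/5}\big)^{1/2}.$$
Summing over the integers $0\le a\le U$ shows that the class has $O(\sqrt N+UN^{2/5})=O(\sqrt N)$ levels.

**Class 2: $u_i\le U$ and $c_i(y_i)>3N^{4/5}$.** Cover $[0,U]$ by $O(N^{1/4})$ intervals of length $N^{-1/5}$. Suppose that one interval contains the values $u_i$ of three levels of this class. Their cost functions differ pointwise by at most $N^{4/5}$.

Let $y^\circ$ be a most likely census under one of the three inputs. It has cost at most $N^{4/5}+\ln(N+1)$ under all three. Two of the three thresholds lie weakly on the same side of $\ell(y^\circ)$. Lemma 4.10 then gives $c_i(y_i)\le2N^{4/5}+O(\ln N)$ for the nearer one, a contradiction. So this class has $O(N^{1/4})$ levels.

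**Class 3: $u_i>U$.** Discard the level with $y_i=0$, if there is one. At least half of the remaining thresholds lie weakly on one side of $\ell(0)$. Suppose there are $s+1$ of these, and list them by increasing distance from $\ell(0)$.

Let $j$ immediately follow $i$ in this list. Apply Lemma 4.10 with $y^\circ=0$ and substitute (8). The terms $N\ln(1+e^{-u})$ cancel. Using $\binom N{y_i}\le N^{y_i}$, we obtain
$$y_ju_j\le(y_j-y_i)u_i+(y_i+4)\ln N.$$
Note that $u_i,u_j>10\ln N$. If $y_j<y_i$, the right side is at most $(y_j+4)\ln N<y_ju_j$, which is impossible. So $y_j>y_i$. The last term is then at most $y_ju_j/2$, and
$$\frac{u_j}{u_i}\le2\Big(1-\frac{y_i}{y_j}\Big)\le2\ln\frac{y_j}{y_i}.$$
Multiply this over the $s$ consecutive pairs. The logarithms sum to at most $\ln N$, and every $u_i$ lies in $[1,B]$. The inequality of arithmetic and geometric means gives
$$1/B\le(2\ln N/s)^s.$$
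If $s\ge\sqrt N$, then $s/(2\ln N)\ge N^{1/3}$, and so $s\le3\ln B/\ln N$.

The three classes together give $n=O(\sqrt N+\ln B/\ln N)$. With $n\le N+1$, this proves the upper bound. ∎

#### 4.4.2 The Lower Bound in Theorem 4.8

Theorem 4.5 gives $E_2(N,\mu)\ge E_2(N,1/4)=\Omega(\sqrt N)$. We may therefore assume that $\ln B\ge\sqrt N\ln N$. Let
$$n:=\min\Big\{\Big\lfloor\frac N3\Big\rfloor,\ \Big\lfloor\frac{\ln B}{3\ln N}\Big\rfloor-1\Big\},\qquad p_i:=\exp\big(-N^{3(n+1-i)}\big)\quad(0\le i\le n).$$
Then $p_0\ge\mu$, $p_{i-1}=p_i^{N^3}$ and $p_n=e^{-N^3}$.

Call the less popular option the *challenger*, breaking ties in a fixed way, and let $i$ be its count. Under our rule, each individual chooses the challenger with probability

- $p_{i+1}$, if $i<n$ and the challenger's signal is 1;
- $p_0$, if $i<n$ and the challenger's signal is 0;
- $1-p_0$, if $i\ge n$.

In every step, the census is unanimous except with probability at most $Np_n$.

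Follow the count of a fixed option of quality $q$. Let $H(q)$ be the probability that the count, started at 0, reaches $N$ before returning to 0. Put $a_l:=\binom Nlp_l^l$. We claim that
$$\tfrac12\,q^n\prod_{l=1}^na_l\ \le\ H(q)\ \le\ e\,q^n\prod_{l=1}^na_l.\tag{9}$$
The path $0,1,\dots,n,N$ gives the lower bound.

For the upper bound, set $h_i:=\prod_{l=i+1}^n\big((1+1/N)\,qa_l\big)$, with $h_i:=1$ for $i\ge n$. This sequence is nondecreasing. Start from a count $i<n$, let $i'$ be the next count, and split $\mathbb E[h_{i'}\mathbf 1_{i'\ge1}]$ into three parts.

- Moves with $1\le i'\le i$ contribute at most $Np_nh_i$.
- The move to $i+1$ after a signal 1 contributes at most $qa_{i+1}h_{i+1}=h_i/(1+1/N)$.
- All other upward moves have total probability at most $2^Np_{i+1}^{i+2}$, because $p_0\le p_{i+1}^2$. Also $h_i\ge q^Np_{i+1}^{i+1+1/N}$, because $p_l\ge p_{i+1}^{1/N^3}$ for $l\ge i+2$. So these moves contribute at most $(2/q)^Np_n^{1/2}h_i$.

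The total is at most $h_i$. By optional stopping, the count reaches $n$ or more before returning to 0 with probability at most $h_0$. This proves (9).

By Fact 4.3 and (9), unanimity on the worse option has stationary probability at most $H(\eta_2)/H(\eta_1)\le2e(\eta_2/\eta_1)^n$. Hence
$$\mathrm{Fail}(g)\le2e(\eta_2/\eta_1)^n+Np_n=e^{-\Omega(n)}.$$
This completes the proof of Theorem 4.8. ∎

#### 4.4.3 Proof of Theorem 4.9

Let $x$ and $x'$ be the shares of the worse option in consecutive steps. Put $\tilde x:=x+\varepsilon(\frac12-x)$ and $w:=\tilde x(1-\tilde x)\ge x(1-x)$. Let $Z$ be the signal of the worse option minus that of the better one, so that $\mathbb EZ=-\Delta$.

Given $x$ and $Z$, the count $Nx'$ is binomial with success probability $p=\psi(\psi^{-1}(\tilde x)+\delta Z)$, where $\psi$ is the logistic function. Since $\psi'=\psi(1-\psi)$, $|\psi''|\le\psi'$ and $e^\delta\le2$, we have
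$$p(1-p)\le2w,\qquad|p-\tilde x-\delta Zw|\le\delta^2w.$$
Let $b:=\Delta/8$ and $s:=b\sqrt N$. Using $e^t\le1+t+t^2$ for $|t|\le1$,
$$\mathbb E[e^{sx'}\mid x,Z]\le e^{sp+b^2p(1-p)}\le e^{s\tilde x}\,e^{wb(Z+\delta+2b)}.$$
By Fact 4.1, $\mathbb Ee^{wbZ}\le e^{-wb\Delta+w^2b^2/2}$. As $w\le1/4$ and $\delta\le\Delta/8$, it follows that
$$\mathbb E[e^{sx'}\mid x]\le e^{s\tilde x}e^{-w\Delta^2/16}\le e^{s\tilde x}-\frac{\Delta^2}{32}x(1-x).$$

The difference $e^{s\tilde x}-e^{sx}$ is at most $s\varepsilon e^{s/2}$ for $x\le1/2$. It is nonpositive for $x\ge1/2$, and it is at most $-\frac18s\varepsilon e^{3s/4}$ for $x\ge3/4$. In the stationary process $\mathbb Ee^{sx'}=\mathbb Ee^{sx}$, so
$$\frac{s\varepsilon}8e^{3s/4}\,\mathbb P[x\ge3/4]+\frac{\Delta^2}{32}\,\mathbb E[x(1-x)]\le s\varepsilon e^{s/2}.$$
Thus $\mathbb P[x\ge3/4]\le8e^{-s/4}$. Since $\varepsilon\le e^{-\sqrt N}$, we also get $\mathbb E[x(1-x)]\le e^{-\sqrt N/2}$. Finally, $x\le4x(1-x)+\mathbf 1_{x\ge3/4}$, so $\mathbb Ex\le9e^{-\Delta\sqrt N/32}$. ∎

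## 5 Proof of Theorem 4.4

On the line, the points of a ladder are at least 1 apart, and consecutive integers form a ladder. Hence $F_1(L)=\lfloor L\rfloor+1$. In any dimension, $n-1\le|z_n-z_1|^2\le dL^2$.

**Constructions.** Let $d\in\{2,3\}$, and suppose we have a ladder of $2^{dJ}$ points in a cube of side $s_J$. Place $2^d$ translates of this cube in the corners of a larger cube, separated by gaps of width $2^{d(J+1)/2}$. List the points one copy after another.

Points in different copies have squared distance at least $2^{d(J+1)}$, which exceeds every difference of indices. So the result is a ladder, and
$$s_{J+1}=2s_J+2^{d(J+1)/2},\qquad s_0=0.$$
For $d=2$ this gives $s_J=J2^J$, so $F_2(L)=\Omega(L^2/\ln^2L)$. For $d=3$ it gives $s_J\le4\cdot8^{J/2}$, so $F_d(L)\ge F_3(L)=\Omega(L^2)$ for all $d\ge3$.

**The upper bound in the plane.** Take a ladder of length $n$ in $[0,L]^2$, and let $4^J\le n<4^{J+1}$. Keep its first $4^J$ points and index them by the half-integers $t\in(0,4^J)$. Let $\rho(x)$ be the distance from $x\in\mathbb R^2$ to the nearest of these points.

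For $0\le j\le J$, a *block of order $j$* is an interval $I=(a4^j,(a+1)4^j)\subseteq(0,4^J)$ with $a$ an integer. For each block define
$$w_I(t):=\mathrm{dist}(t,\mathbb R\setminus I),\qquad f_I(x):=\max\Big\{0,\ \max_t\big(w_I(t)-3|x-z_t|^2\big)\Big\},$$
and let $\Omega_I:=\{x:f_I(x)>0\}$. The function $f_I$ is Lipschitz with compact support. We need three properties.

*(a) Nested blocks have nested regions $\Omega_I$, and disjoint blocks have disjoint regions.* The first statement is immediate. For the second, suppose that $x\in\Omega_I\cap\Omega_{I'}$, with maximizing indices $t\in I$ and $t'\in I'$. Then
$$|t-t'|\le2|x-z_t|^2+2|x-z_{t'}|^2<\tfrac23\big(w_I(t)+w_{I'}(t')\big)\le\tfrac23|t-t'|,$$
a contradiction.

*(b) If $I$ has order $j$, then $\rho<2^{j-1}$ on $\Omega_I$, and $|\nabla f_I|\le14\rho$ almost everywhere on $\Omega_I$.* The first bound holds because $3\rho^2<\max w_I\le4^j/2$. For the second, let $t$ be a maximizing index at $x$, and let $z_{t'}$ be a point nearest to $x$. Since $w_I$ is 1-Lipschitz,
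$$3|x-z_t|^2-3\rho^2\le w_I(t)-w_I(t')\le|t-t'|\le2|x-z_t|^2+2\rho^2.$$
Hence $|x-z_t|\le\sqrt5\,\rho$. Wherever the gradient exists, its norm is $6|x-z_t|\le14\rho$.

*(c) If $I$ has order $j\ge1$ and $I'$ is its second quarter, then $f_I\ge4^{j-1}$ on $\Omega_{I'}$.* Indeed, $w_I\ge w_{I'}+4^{j-1}$ on $I'$.

Let $A_j$ be the minimum of $\mathrm{area}(\Omega_I)/4^j$ over blocks of order $j$. A region of order 0 is a disc, and $A_0=\pi/6$.

Let $I$ have order $j\ge1$. The gradient of $f_I$ vanishes almost everywhere outside $\Omega_I$. By (b), Fact 4.2 and (c),
$$14\int_{\Omega_I}\rho\ \ge\ \int|\nabla f_I|\ \ge\ \Big(\int f_I^2\Big)^{1/2}\ \ge\ 4^{j-1}\,2^{j-1}\sqrt{A_{j-1}}.$$
Equivalently,
$$\int_{\Omega_I}\frac{\rho}{2^j}\ \ge\ \frac{4^j}{112}\sqrt{A_{j-1}}.\tag{10}$$

Fix a block $I_0$ of order $l\ge1$, and sum (10) over all its sub-blocks of orders $1,\dots,l$. By (a), each point $x\in\Omega_{I_0}$ is counted at most once per order. By (b), it is counted only at orders with $\rho(x)/2^j<1/2$. Its total weight is therefore at most 1, and the left sides sum to at most $\mathrm{area}(\Omega_{I_0})$. There are $4^{l-j}$ sub-blocks of order $j$, so
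$$A_l\ge\frac1{112}\sum_{j=0}^{l-1}\sqrt{A_j}.$$
Since $\sum_{j<l}(j+1)\ge(l+1)^2/4$, induction gives $A_l\ge\big((l+1)/448\big)^2$.

By (b), the region of the block $(0,4^J)$ lies in a square of side $L+2^J$. Hence
$$\frac{(J+1)2^J}{448}\le L+2^J.$$
This gives $J2^J=O(L)$, and therefore $n<4^{J+1}=O(L^2/\ln^2L)$. ∎

## 6 Conclusion and Future Work

We have determined, up to constant factors in the exponent, how reliable a group can be when popularity is its only memory. With two states, the $\sqrt N$ exponent of imitation is a limit of the memory itself, and only doubly exponentially rare behavior escapes it. With three or more states the same memory supports far greater reliability.

Several questions remain. We have not determined the leading constants, so a two-state rule may still beat imitation by a constant factor in the exponent. For $k\ge3$ we prove matching bounds only for a fixed floor. Our optimal rules for $k\ge3$ read the whole census and decode a Cantor-like code, so they are not plausible models of behavior. It would be interesting to know whether individuals who observe only a few others can use a visible sit-out state to pass $\sqrt N$. Finally, if individuals remember their own last choice, the census is no longer multinomial given the input, and Lemma 4.7 needs a replacement.

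## References

[1] P. Assouad. Plongements lipschitziens dans $\mathbb R^n$. *Bull. Soc. Math. France* 111, 1983.

[2] S. M. Bates. Toward a precise smoothness hypothesis in Sard's theorem. *Proc. Amer. Math. Soc.* 117, 1993.

[3] T. Berg, O. Ordentlich and O. Shayevitz. Statistical inference with limited memory: a survey. arXiv:2312.15225.

[4] L. E. Celis, P. M. Krafft and N. K. Vishnoi. A distributed learning dynamics in social groups. *PODC*, 2017.

[5] M. Danino and N. M. Shnerb. Fixation and absorption in a fluctuating environment. arXiv:1710.08807.

[6] M. E. Hellman and T. M. Cover. Learning with finite memory. *Ann. Math. Statist.* 41, 1970.

[7] S. Karlin and B. Levikson. Temporal fluctuations in selection intensities: case of small population size. *Theor. Popul. Biol.* 6, 1974.

[8] J. Lazarsfeld and D. Alistarh. Simple opinion dynamics for no-regret learning. arXiv:2306.08670.

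[9] M. A. Managoli and V. M. Prabhakaran. Memory constrained adversarial hypothesis testing. arXiv:2605.12063.

[10] G. J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* 29, 1962.

[11] A. Naor and K. Ren. A threshold phenomenon for embeddings of Euclidean snowflakes and impossibility of dimension reduction. arXiv:2609.01079.

[12] L. Su, M. Zubeldia and N. Lynch. Collaboratively learning the best option on graphs, using bounded local memory. arXiv:1811.03968.

[13] M. L. Tsetlin. *Automaton Theory and Modeling of Biological Systems*. Academic Press, 1973.

[14] H. Whitney. A function not constant on a connected set of critical points. *Duke Math. J.* 1, 1935.

[15] Y. Yomdin. The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 1983.

[16] Z. Zhang, E. K. P. Chong, A. Pezeshki and W. Moran. Hypothesis testing in feedforward networks with broadcast failures. arXiv:1211.4518.
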